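# On the exact order of a four step method at generic singular solutions of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The four step method of Xiao and Yin contains a parameter $\Omega$, and has order seven at regular solutions when $\Omega=1/2$. We show that for $\Omega=1$ it converges superlinearly to generic singular solutions, with no deflation or rank decision. For a quadratic system in $\mathbb R^d$, $d\ge2$, with a simple fold satisfying two explicit generic conditions, the exact order is $(3+\sqrt{17})/2\approx3.56$. For a $C^5$ operator whose derivative at the solution is Fredholm of index zero, with kernel of any dimension $k\geq1$, the exact order is two for almost all values of the reduced second and third derivatives. Both results hold for a set of starting points of density one, measured in any finite dimensional subspace containing the kernel.

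**Keywords:** Banach space; singular solution; convergence order; quadratic equation; iterative method.

**MSC:** 65J15, 65H10, 49M15.

## 1. Introduction and Preliminaries

Let $X$ and $Y$ be real Banach spaces, let $D\subset X$ be open, and let $F:D\to Y$. A solution $x^*$ of

$$F(x)=0\tag{1}$$

can be approximated by the four step method

$$\begin{aligned}
y_n&=x_n-\Omega F'(x_n)^{-1}F(x_n),\\
z_n&=x_n-F'(y_n)^{-1}F(x_n),\\
w_n&=z_n-M_nF(z_n),\\
x_{n+1}&=w_n-M_nF(w_n),\qquad M_n=2F'(y_n)^{-1}-F'(x_n)^{-1}.
\end{aligned}\tag{2}$$

Xiao and Yin [1] obtained order seven for $\Omega=1/2$ when $F'(x^*)$ is invertible. Regmi, Argyros, George and Argyros [2] studied semilocal convergence with $\Omega$ left free, and took $\Omega=1$ in their example. We ask how fast (2) converges when $F'(x^*)$ is singular.

For example, let $F(x)=x^2$ on $\mathbb R$ and $\Omega\neq2$. Then $x_{n+1}=rx_n$, where

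$$r=\zeta(1-\omega)(1-\omega+\omega^2),\qquad \zeta=\frac{1-\Omega}{2-\Omega},\qquad \omega=\frac32\zeta-2\zeta^2\le\frac9{32}.$$

The seventh order method is only linear here, with $r=3367/17496$. Moreover, $r=0$ exactly when $\Omega=1$. **From now on $\Omega=1$**, and we write $x_{n+1}=T(x_n)$.

A sequence has *exact order* $\lambda>1$ if $\|x_n-x^*\|^{1/\lambda^n}$ tends to a limit in $(0,1)$. Its Q-order and R-order then both equal $\lambda$. Let $U[x,\rho]$ denote a closed ball, and let $V$ be a finite dimensional subspace. A set has *density one in $V$* if its relative volume in $U[x^*,\rho]\cap(x^*+V)$ tends to $1$ as $\rho\to0$. Neither notion changes under an equivalent norm.

We prove two results, each for a set of starting points of density one.

* At a generic simple fold of a quadratic system in $\mathbb R^d$, $d\ge 2$, method (2) has exact order $(3+\sqrt{17})/2$ (Theorem 1).
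* At a generic singular solution of a $C^5$ Fredholm equation of index zero, of any corank, it has exact order two (Theorem 2 and Proposition 1).

At such solutions Newton's method is linear with ratio $1/2$ [3,4]. Modified steps restore quadratic convergence for certain classes of problems [5–7], and other corrections give superlinear [8,9] or fast linear [10] convergence. For corank one there are also Anderson acceleration [11] and a recent superlinear endgame [12]. Deflation is quadratic for every corank, but it requires a numerical rank and second derivatives [13,14]. For scalar equations, higher orders are reached by adapting the method to a known multiplicity [15].

The closest work on quadratic equations is that of Guo and Lancaster [16], who showed that a doubled Newton step sharply reduces the error for critical Riccati equations. We know of no earlier order above two at singular solutions of systems for a fixed iteration with two evaluations of $F'$ and no higher derivatives.

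Section 2 contains the analysis and the examples, and Section 3 the conclusion.

## 2. Convergence

After rescaling, the iterates follow a model recurrence whose orbits may pass arbitrarily close to singular points. The first lemma transfers information from the model to the method. Its first half is a shadowing argument of Lyapunov–Perron type; see [17].

Let $\lambda\in[2,4]$, $L\ge2$ and $\gamma>0$ be parameters, and set $L_n=L^{\lambda^n}$. Let $X=X_1\oplus X_2$, with projections $\Pi,\Pi'$ of norm at most one. Let $V\supset X_1$ be finite dimensional, and let $\mathcal E$ be a compact subset of its open unit ball.

**Lemma 1.** *Let $g_n$ and $\Phi_{n,\rho}$ map subsets of $X$ into $X_1$ and $X$, respectively. Suppose that the orbit $a_0=a$, $a_{n+1}=g_n(a_n)$ exists for each $a\in\mathcal E$. Suppose also that, for all $a\in\mathcal E$, $n\ge0$ and $0<\rho<\rho_0$:*

*(a) $g_n$ and $\Phi_{n,\rho}$ are $C^2$ on $U[a_n,1/L_n]$, with first and second derivatives bounded by $L_n$;*

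*(b) $\|\Phi_{n,\rho}-g_n\|+\|\Phi_{n,\rho}'-g_n'\|\le2L_n\rho^{\gamma\lambda^n}$ on this ball;*

*(c) $G_n=g_n'(a_n)$ is invertible on $X_1$, and $\|(G_n|_{X_1})^{-1}\|\le L_n$.*

*Then, for small $\rho$, there are compact subsets $\mathcal E_\rho$ of the unit ball of $V$ with $\liminf_{\rho\to0}\operatorname{vol}\mathcal E_\rho\ge\operatorname{vol}\mathcal E$ and with the following property. For each $p_0\in\mathcal E_\rho$ the orbit $p_{n+1}=\Phi_{n,\rho}(p_n)$ exists, and some $a\in\mathcal E$ satisfies*

$$\|p_n-a_n\|\le \frac1{2L_n}\quad\text{for all }n.\tag{3}$$

**Proof.** Put $\varepsilon_n=\rho^{\gamma\lambda^n/23}$, and take $\rho$ so small that $\eta=L^8\varepsilon_0\le1/16$. The right side of (b) is then at most $\varepsilon_n^{22}$, and

$$L_n^8\varepsilon_n=\eta^{\lambda^n},\qquad \varepsilon_n^4\le\varepsilon_{n+1}\le\varepsilon_n^2,\qquad L_n^2\le L_{n+1}\le L_n^4 .$$

*Existence of an orbit.* Fix $a\in\mathcal E$ and set $R_n(e)=\Phi_{n,\rho}(a_n+e)-a_{n+1}-G_ne$. For $\|e\|\le2\varepsilon_n^4$ we have

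$$\|R_n(0)\|\le\varepsilon_n^{22},\qquad\|R_n'(e)\|\le3L_n\varepsilon_n^4,\qquad\|\Pi'R_n'(e)\|\le\varepsilon_n^{22}.$$

Consider sequences $e_n=\xi_n+\zeta_n\in X_1\oplus X_2$ with $\zeta_0=0$, normed by $\sup_n\max\{\|\xi_n\|\varepsilon_n^{-4},\|\zeta_n\|\varepsilon_n^{-5}\}$. On the closed unit ball of this space define

$$\tilde\xi_n=(G_n|_{X_1})^{-1}\big(\xi_{n+1}-G_n\zeta_n-\Pi R_n(e_n)\big),\qquad\tilde\zeta_{n+1}=\Pi'R_n(e_n).$$

In the weighted norm these components have Lipschitz constants at most $8L_n^2\varepsilon_n$ and $2\varepsilon_n^6$. At $0$ they have sizes at most $L_n\varepsilon_n^{18}$ and $\varepsilon_n^2$. All four numbers are at most $1/2$, so there is a unique fixed point.

For this fixed point, $p_n=a_n+e_n$ is an orbit and $\|e_n\|\le2\varepsilon_n^4$, which gives (3). Set $h(a)=p_0\in a+X_1\subset V$.

*Control of volume.* Let $a,a'\in\mathcal E$, and put

$$\Delta_n=a_n'-a_n,\quad\Gamma_n=p_n'-p_n,\quad\delta_n=\Gamma_n-\Delta_n,\quad s=\|\Delta_0\|+\|\Gamma_0\|.$$

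Then $\|\delta_n\|\le4\varepsilon_n^4$ and $\Pi'\delta_0=0$. Let $m\le\infty$ be the first index with $\|\Delta_m\|>\varepsilon_m^2$.

For $n<m$ the four points lie in $U[a_n,2\varepsilon_n^2]$. On this ball $g_n'$ and $\Phi_{n,\rho}'$ differ from $G_n$ by at most $3L_n\varepsilon_n^2$. By (a) and induction, $\|\Delta_n\|+\|\Gamma_n\|\le L_ns$ for $n\le m$. Hence

$$\delta_{n+1}=G_n\delta_n+f_n,\qquad\|f_n\|\le3L_n^2\varepsilon_n^2s\qquad(n<m).$$

In particular $\Pi'\delta_n=\Pi'f_{n-1}$, where $f_{-1}=0$. Condition (c) now gives

$$L_n\|\Pi\delta_n\|\le L_{n+1}\|\Pi\delta_{n+1}\|+L_n^3\|f_{n-1}\|+L_n^2\|f_n\|.$$

Summing, we obtain for every finite $j\le m$

$$\|\delta_0\|\le4L_j\varepsilon_j^4+6s\sum_{n<j}L_n^{14}\varepsilon_n^2 .$$

If $m=\infty$, let $j\to\infty$. Otherwise take $j=m$ and use $\varepsilon_m^2<L_ms$. In both cases $\|\delta_0\|\le6s\sum_n\eta^{2\lambda^n}\le\eta s$.

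Thus $h$ is bi-Lipschitz with constant $(1+\eta)/(1-\eta)$, which tends to $1$ as $\rho\to0$. Since also $\|h(a)-a\|\le\varepsilon_0^4$, we may take $\mathcal E_\rho=h(\mathcal E)$. □

The convergence results use the following conditions $(H)$.

$(H_1)$ $F$ is $C^5$ near $x^*$, $F(x^*)=0$, and $A=F'(x^*)$ is Fredholm of index zero, with kernel $N$ of dimension $k\ge1$.

Method (2) is invariant under affine changes of $x$ and linear changes of the equations. So we may assume that $x^*=0$, that $Y=X=N\oplus Z$, and that $A$ is the projection $\Pi'$ onto $Z$. We put $\Pi=I-\Pi'$ and use the norm $|\Pi x|+\|\Pi'x\|$, where $|\cdot|$ is Euclidean on $N$. The restrictions to $N$ of

$$b=\Pi F''(0),\qquad c=\Pi F'''(0)$$

are the *reduced derivatives*. The next condition is the usual one for Newton's method [4].

$(H_2)$ The map $b(u,\cdot):N\to N$ is invertible for some $u\in N$.

If $N=\mathbb R\varphi$, this says that $F''(0)(\varphi,\varphi)\notin AX$, and the solution is called a *simple fold*. In that case choose $Z=\{\zeta:F''(0)(\varphi,\zeta)\in AX\}$, and let $F''(0)(\varphi,\varphi)$ span the complement of $AX$. A quadratic polynomial $F$ then takes the form

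$$F(\xi,\zeta)=\Big(\tfrac12\xi^2+\tfrac12q(\zeta,\zeta),\ \zeta+\xi H\zeta+\tfrac12E(\zeta,\zeta)\Big),\qquad(\xi,\zeta)\in\mathbb R\times Z,\tag{4}$$

where $H$ is linear and $q,E$ are symmetric and bilinear. Define

$$Q(v)=\tfrac12q(v,Hv),\qquad P(v)=-\tfrac12E(v,E(v,Hv)).$$

$(H_3)$ $X=\mathbb R^d$ with $d\ge2$, $F$ has the form (4), and neither $Q$ nor $\det P'$ is the zero polynomial.

Condition $(H_3)$ excludes only a proper algebraic set of triples $(q,H,E)$, as Example 1 shows.

We use the Remez inequality of Brudnyi and Ganzburg [18]. Let $R$ be a real polynomial of degree at most $\ell$, let $\mathcal K\subset\mathbb R^m$ be a convex body, and let $\mathcal O\subset\mathcal K$ have positive measure. Then

$$\sup_{\mathcal K}|R|\le\Big(\frac{4m\operatorname{vol}\mathcal K}{\operatorname{vol}\mathcal O}\Big)^{\ell}\sup_{\mathcal O}|R|.\tag{5}$$

The next lemma treats the model for (4). Volume estimates of this kind are familiar in complex dynamics; see [19]. What matters here is that the degree of $P$ is smaller than the order to be proved.

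**Lemma 2.** *Suppose $(H_3)$. Let $\lambda=(3+\sqrt{17})/2$ and $g(u,v)=(Q(v),uP(v))$. For almost every $(u,v)$, the orbit $(u_n,v_n)=g^n(u,v)$ has the following properties. The sequence $|u_n|^{1/\lambda^n}$ has a positive finite limit, and for some $\Lambda$ and all $n$,*

$$|u_n|+|u_n|^{-1}+\|v_n\|+|\det g'(u_n,v_n)|^{-1}\le\Lambda^{\lambda^n}.$$

**Proof.** Let $R$ be $Q$ or $\det P'$. Put $R_n=R\circ P^n$ and $\ell_n=3^n\deg R$, and let $\mathcal K\subset Z$ be a closed ball centered at $0$. Since $\det P'\not\equiv0$, the set $P(\mathcal K)\cap\mathcal K$ contains a nonempty open set $\mathcal O$. By (5),

$$\sup_{\mathcal K}|R_{n+1}|\ge\sup_{\mathcal O}|R_n|\ge C^{-3^n}\sup_{\mathcal K}|R_n|.$$

Hence $\sup_{\mathcal K}|R_n|\ge C_1^{-3^n}$.

By (5) again, the subset of $\mathcal K$ where $|R_n|\le2^{-n\ell_n}\sup_{\mathcal K}|R_n|$ has relative volume at most $4d\,2^{-n}$. The Borel–Cantelli lemma and the elementary bound $\|P^n(v)\|\le C(v)^{3^n}$ give

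$$\log|R(P^n(v))|=O\big((n+1)3^n\big)\quad\text{for almost every }v.\tag{6}$$

By homogeneity $v_n=\mu_nP^n(v)$, where $\mu_0=1$, $\mu_{n+1}=u_n\mu_n^3$ and $u_{n+1}=\mu_n^2Q(P^n(v))$. Therefore

$$\begin{pmatrix}\log|u_{n+1}|\\ \log|\mu_{n+1}|\end{pmatrix}=\begin{pmatrix}0&2\\1&3\end{pmatrix}\begin{pmatrix}\log|u_n|\\ \log|\mu_n|\end{pmatrix}+O\big((n+1)3^n\big).$$

The eigenvalues of this matrix are $\lambda$ and $3-\lambda$. Since $\lambda>3$, both $\lambda^{-n}\log|u_n|$ and $\lambda^{-n}\log|\mu_n|$ converge. Finally, Euler's identities $Q'(v)v=2Q(v)$ and $P'(v)v=3P(v)$ give

$$\det g'(u,v)=-\tfrac23u^{d-2}Q(v)\det P'(v).$$

The bound now follows from (6). □

Next we compare $T$ with this model. Let $\mathcal R$ be the ring of rational functions of $(\sigma,\tau,u,v)$ that admit a denominator which reduces to a power of $u$ at $\sigma=\tau=0$.

**Lemma 3.** *Suppose $(H_3)$. There is a map $\Phi=(\Phi_N,\Phi_Z)$ with entries in $\mathcal R$ such that $\Phi(0,0,\cdot)=g$ and*

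$$T(\sigma\tau u,\ \sigma^2\tau v)=\big(\sigma^4\tau^2\Phi_N,\ \sigma^7\tau^4\Phi_Z\big).\tag{7}$$

*It has a common denominator $\Theta$, reducing to a power of $u$ at $\sigma=\tau=0$, such that the step is well defined whenever $\sigma\tau\Theta\neq0$.*

**Proof.** In this proof $O(m)$ denotes the monomial $m$ times a quantity with entries in $\mathcal R$, and $o$ denotes $O(\sigma)+O(\tau)$. Write $q_\zeta=q(\zeta,\cdot)$ and $E_\zeta=E(\zeta,\cdot)$. Block elimination gives

$$F'(\xi,\zeta)^{-1}=\begin{pmatrix}\xi^{-1}+\xi^{-2}q_\zeta SH\zeta&-\xi^{-1}q_\zeta S\\-\xi^{-1}SH\zeta&S\end{pmatrix},\qquad S=\big(I+\xi H+E_\zeta-\xi^{-1}(H\zeta)q_\zeta\big)^{-1}.\tag{8}$$

Since $F$ is quadratic, $F'(x)y=\frac12F''(x,x)$. The first two substeps can therefore be written as

$$2y-x=-F'(x)^{-1}Ax,\qquad z=-F'(y)^{-1}Ay.\tag{9}$$

The first identity is the one underlying the doubled Newton step of [16].

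Let $x=(\sigma\tau u,\sigma^2\tau v)$, and let $S_x,S_y$ be the values of $S$ at $x,y$. From (8) and (9) we get in turn

$$\begin{aligned}
S_x&=I-\sigma\tau uH-\sigma^2\tau(E_v+o),\\
y_N&=\tfrac12\sigma\tau u+O(\sigma^3\tau),& y_Z&=\sigma^3\tau^2(\tfrac12uHv+o),\\
S_y&=I-\tfrac12\sigma\tau uH+\sigma^2\tau\,o,\\
z_N&=O(\sigma^5\tau^3),& z_Z&=-\sigma^3\tau^2(\tfrac12uHv+o).
\end{aligned}$$

The terms $\sigma\tau uH$ cancel in $2S_y-S_x$. Consequently

$$M=2F'(y)^{-1}-F'(x)^{-1}=\begin{pmatrix}O(\sigma^{-1}\tau^{-1})&\sigma(u^{-1}q_v+o)\\O(\sigma)&I+\sigma^2\tau(E_v+o)\end{pmatrix}.\tag{10}$$

We have $F(z)=\big(O(\sigma^6\tau^4),\,z_Z+O(\sigma^6\tau^4)\big)$, so the third substep gives

$$w_N=\sigma^4\tau^2(Q(v)+o),\qquad w_Z=\sigma^5\tau^3(\tfrac12uE_vHv+o).$$

Then $F(w)=\big(O(\sigma^8\tau^4),\,w_Z+O(\sigma^9\tau^5)\big)$, and the fourth substep gives

$$T(x)_N=w_N+O(\sigma^6\tau^3),\qquad T(x)_Z=-\sigma^2\tau(E_v+o)w_Z+O(\sigma^9\tau^4)=\sigma^7\tau^4(uP(v)+o).$$

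This is (7).

The functions $\det F'(x)/(\sigma\tau)$ and $2\det F'(y)/(\sigma\tau)$ belong to $\mathcal R$ and reduce to $u$ at $\sigma=\tau=0$. Multiplying a common denominator of $\Phi$ by their numerators and denominators gives $\Theta$. □

**Theorem 1.** *Suppose $(H_3)$ and $\Omega=1$. The set of starting points for which method (2) is well defined and converges to $x^*$ with exact order*

$$\lambda=\frac{3+\sqrt{17}}2$$

*has density one in $\mathbb R^d$.*

**Proof.** Choose a point $p^0$ with $u\ne0$ and $\det g'(p^0)\neq0$. Fix $s\in(0,1)$ so small that $\Theta$ and $\det\partial_{(u,v)}\Phi$ are nonzero at $(s,0,p^0)$ and at $(0,s,p^0)$. Define scalar sequences by

$$\sigma_0=s,\quad\tau_0=\rho,\qquad\sigma_{n+1}=\sigma_n^3\tau_n^2,\quad\tau_{n+1}=\sigma_n,\tag{11}$$

and put $\Phi_{n,\rho}=\Phi(\sigma_n,\tau_n,\cdot)$, on the set where $\Theta\ne0$. By (7), an orbit $p_n=(\hat u_n,\hat v_n)$ of these maps gives an orbit of (2), namely

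$$x_n=\sigma_n\tau_n(\hat u_n,\ \sigma_n\hat v_n).\tag{12}$$

Put $\pi_0=(s,0)$, $\pi_1=(0,s)$ and $\pi_n=(0,0)$ for $n\ge2$. Since $\lambda^2=3\lambda+2$, induction gives $\sigma_n\le\rho^{\lambda^{n-1}}$ for $n\ge1$. Hence

$$\|(\sigma_n,\tau_n)-\pi_n\|_\infty\le\rho^{\lambda^{n-2}}\qquad(n\ge0).\tag{13}$$

Let $g_n=\Phi(\pi_n,\cdot)$, so that $g_n=g$ for $n\ge2$. The rational maps $g_0$ and $g_1$ are local diffeomorphisms almost everywhere, so their preimages of null sets are null. Thus Lemma 2 applies to $g_1(g_0(a))$ for almost every $a$.

By inner regularity, the open unit ball contains a compact set $\mathcal E$, of volume as close to full as we wish, with the following properties. For $a\in\mathcal E$ the orbit $a_n=(u_n,v_n)$ exists, and $|u_n|^{1/\lambda^n}$ has a positive limit. Moreover, for a single $\Lambda\geq2$, the numbers

$$\|a_n\|,\qquad|\Theta(\pi_n,a_n)|^{-1},\qquad|\det g_n'(a_n)|^{-1},\qquad\text{and, for }n\ge2,\quad|u_n|^{-1}$$

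are at most $\Lambda^{\lambda^n}$.

The map $\Phi$ is a fixed polynomial map divided by $\Theta$. Take $L=\Lambda^\kappa$ with $\kappa$ large. Within distance $1/L_n$ of $(\pi_n,a_n)$ we then have $|\Theta|\ge\frac12\Lambda^{-\lambda^n}$, and the first two derivatives of $\Phi$ in all variables are bounded by $L_n$. With (13), this gives (a) and (b) of Lemma 1 for $\gamma=\lambda^{-2}$ and small $\rho$. Cramer's rule gives (c), with $X_1=V=\mathbb R^d$.

Let $p_0\in\mathcal E_\rho$. By (3), for $n\ge2$ and small $\rho$,

$$\tfrac12\le|\hat u_n|/|u_n|\le\tfrac32,\qquad\sigma_n\|\hat v_n\|/|\hat u_n|\le4L_n^2\sigma_n\to0.$$

By (11), $\log\sigma_n$ is a linear combination of $\lambda^n$ and $(3-\lambda)^n$. So $(\sigma_n\tau_n)^{1/\lambda^n}$ has a limit in $(0,\rho^{1/\lambda}]$. By (12), $\|x_n\|^{1/\lambda^n}$ has a limit in $(0,\Lambda\rho^{1/\lambda}]$, which is less than one for small $\rho$.

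Finally, $x_0=\rho(s\hat u_0,s^2\hat v_0)$ is the image of $\rho p_0$ under a fixed linear isomorphism. The density assertion follows because $\mathcal E$ can have arbitrarily nearly full volume. □

We turn to general operators and arbitrary corank, for which $g$ and $\Phi$ will denote different maps. Under $(H_1)$ and $(H_2)$ define

$$g(u)=\tfrac1{12}\big(b(u,\cdot)|_N\big)^{-1}c(u,u,u),\qquad u\in N.\tag{14}$$

On the unit sphere $\Sigma$ of $N$ put

$$J=\frac{|\det g'|}{2|g|^k},\qquad W=\max\{1,J^{-1}\}\,\max\{|g|,|g|^{-1}\}^{1/2}.$$

Since $g$ is homogeneous of degree two, $J$ is the Jacobian of the map $g/|g|$ of $\Sigma$.

$(H_4)$ $W$ is finite almost everywhere, and $\int_\Sigma W(1+\log W)^{-2}<\infty$.

For $k=1$ this says only that the reduced third derivative is nonzero. Proposition 1 shows that it is generic for every $k$.

**Lemma 4.** *Suppose $(H_1)$, $(H_2)$ and $(H_4)$. There are a homogeneous polynomial $\Psi$ on $X$ with $\Psi|_N\not\equiv0$, an extension $g:\{\Psi\ne0\}\to N$ of (14), and $\kappa\geq1$ with the following property. If $\omega\ge2+\|a\|+|\Psi(a)|^{-1}$, then*

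$$T(tp)=t^2\Phi(t,p)\qquad\text{for }0<|t|\le\omega^{-\kappa},\quad\|p-a\|\le\omega^{-\kappa}.$$

*Here $\Phi$ is $C^2$ on this set together with $t=0$, its first and second derivatives are bounded by $\omega^\kappa$, and $\Phi(0,\cdot)=g$. Moreover, $\|(g'(a)|_N)^{-1}\|\le\omega^\kappa$ and $\|a\|\ge\omega^{-\kappa}$.*

**Proof.** Put $f_t(p)=(t^{-2}\Pi+t^{-1}\Pi')F(tp)$. By Taylor's formula with integral remainder, $f_t(p)$ and $f_t'(p)$ extend to $C^3$ functions of $(t,p)$ on a region $|t|(1+\|p\|)<r_0$. Their derivatives up to order three are bounded there by a fixed power of $2+\|p\|$. Denoting $t$-derivatives at $0$ by dots, we have

$$f_0(p)=\Pi'p+\tfrac12b(p,p),\qquad\dot f(p)=\tfrac12\Pi'F''(0)(p,p)+\tfrac16c(p,p,p).$$

Let $y,z,w,T_t(p)$ be the four substeps for $f_t$, started at $p$. By invariance, $T(tp)=tT_t(p)$.

*The step at $t=0$.* The operator $K(p)=f_0'(p)=\Pi'+b(p,\cdot)$ is invertible exactly when $\beta(p)=\det b(p,\cdot)|_N\neq0$. In that case $\Pi'K(p)^{-1}=\Pi'$.

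At $t=0$ we have $K(p)y=\frac12b(p,p)$. So $y\in N$ and $b(p,y)=\frac12b(p,p)$. By Cramer's rule, $\beta(y)=\beta_1(p)/\beta(p)^k$ for a homogeneous polynomial $\beta_1$. For $p\in N$ we get $y=p/2$, so $\beta\beta_1\not\equiv0$ on $N$.

Let $\beta(p)\beta_1(p)\neq0$. The symmetry of $b$ gives $K(y)p=f_0(p)$. Hence $z=w=T_0(p)=0$ at $t=0$, and

$$\Phi(t,p)=T_t(p)/t=\int_0^1(\partial_tT)_{st}(p)\,ds$$

is $C^2$ near $(0,p)$. Since $f_t(0)=0$ and $f_0'(0)=\Pi'$,

$$g(p):=\Phi(0,p)=(I-M\Pi')^2\dot z,\qquad M=2K(y)^{-1}-K(p)^{-1}.$$

As $\Pi'M=\Pi'$, the operator $I-M\Pi'$ is a projection onto $N$. Thus $g(p)\in N$.

*The value on $N$.* For $p=u\in N$, differentiation of the first two substeps gives

$$\begin{aligned}
K(u)\dot y&=\tfrac12\dot f'(u)u-\dot f(u)=\tfrac1{12}c(u,u,u),\\
K(u/2)\dot z&=\dot f'(u/2)u+b(\dot y,u)-\dot f(u)=\big(\tfrac18+\tfrac1{12}-\tfrac16\big)c(u,u,u).
\end{aligned}$$

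So $\dot z\in N$, and $g(u)=\dot z$ agrees with (14).

*Bounds.* The map $g$ is homogeneous and is a polynomial map divided by a power of $\beta\beta_1$. Hence $\det(g'|_N)=\beta_2/(\beta\beta_1)^j$ for some $j$ and some homogeneous polynomial $\beta_2$. By $(H_4)$, $\beta_2\not\equiv0$ on $N$. Set $\Psi=\beta\beta_1\beta_2$.

At $(t,p)=(0,a)$, Cramer's rule bounds $K(a)^{-1}$, $y$, $K(y)^{-1}$ and $(g'(a)|_N)^{-1}$ by fixed powers of $\omega$. Homogeneity of $\Psi$ does the same for $1/\|a\|$.

By the Banach lemma on inverses, $\|f_t'(p)^{-1}\|\le2\|K(a)^{-1}\|$ on a neighborhood of $(0,a)$ whose radius is a fixed negative power of $\omega$. There $y$ and its first three derivatives are bounded by a power of $\omega$. On a smaller neighborhood of the same kind, this argument applies to $f_t'(y)^{-1}$. The remaining operations are finitely many sums, products and compositions, so the chain rule gives the stated bounds. Constants are absorbed because $\omega\ge2$. □

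**Lemma 5.** *Under the same conditions, let $V\supset N$ be finite dimensional. For almost every $a\in V$ the orbit $a_n=g^n(a)$ exists, $\|a_n\|^{1/2^n}$ has a positive finite limit, and for some $\Lambda$ and all $n$,*

$$2+\|a_n\|+|\Psi(a_n)|^{-1}\le\Lambda^{2^n}.$$

**Proof.** The map $g:V\to N$ is a submersion where $\Psi\neq0$, so preimages of null sets are null. Thus almost every orbit avoids $\Psi=0$, and it suffices to treat $V=N$. By homogeneity we may take $a=\theta\in\Sigma$. Let $G=g/|g|$ and $\theta_n=G^n(\theta)$.

Suppose that $G(\theta)=\xi$ and $\Psi(\theta)\ne0$. Then $u=\theta|g(\theta)|^{-1/2}$ is a nondegenerate solution of the cubic system $c(u,u,u)=12b(u,\xi)$. By Bézout's theorem, $\xi$ has at most $3^k$ such preimages.

By $(H_4)$ and (5), the function $\chi=W(1+\log W)^{-2}+|\Psi|^{-\alpha}$ is integrable on $\Sigma$ for small $\alpha>0$. The area formula gives

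$$\int_\Sigma\chi(\theta_n)\prod_{j<n}J(\theta_j)\,d\theta\le3^{kn}\int_\Sigma\chi .$$

Multiply by $(2\cdot3^k)^{-n}$ and sum over $n$. It follows that, for almost every $\theta$,

$$\log\chi(\theta_n)\le s_n+C(n+1),\qquad s_n=\sum_{j<n}\log^+\frac1{J(\theta_j)}.\tag{15}$$

Here and below $C$ depends on $\theta$ and may change from line to line.

Put $l_n=\big|\log|g(\theta_n)|\big|$ and $\omega_n=\log W(\theta_n)=s_{n+1}-s_n+l_n/2$. By (15),

$$\omega_n-2\log(1+\omega_n)\le s_n+C(n+1).\tag{16}$$

Since $2\log(1+\omega)\le\omega/2+2$, we first obtain $\omega_n\le2s_n+C(n+1)$ and $s_{n+1}\le3s_n+C(n+1)$. Hence $\omega_n=O(3^n)$. Inserting this in the logarithm in (16) gives

$$s_{n+1}+\tfrac12l_n\le2s_n+C(n+1).$$

Divide by $2^{n+1}$ and sum. We find $s_n=O(2^n)$ and $\sum_n2^{-n}l_n<\infty$. Therefore

$$2^{-n}\log|a_n|=\sum_{j<n}2^{-j-1}\log|g(\theta_j)|$$

converges. Finally, (15) gives $-\log|\Psi(\theta_n)|\le C2^n$, and homogeneity of $\Psi$ completes the proof. □

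**Theorem 2.** *Suppose $(H_1)$, $(H_2)$, $(H_4)$ and $\Omega=1$. The set of starting points for which method (2) is well defined and converges to $x^*$ with exact order two has density one in every finite dimensional subspace $V\supset N$.*

**Proof.** Choose a compact subset $\mathcal E$ of the open unit ball of $V$, of volume as close to full as we wish, on which Lemma 5 holds with a single $\Lambda$. Apply Lemma 4 at $a_n$ with $\omega=\Lambda^{2^n}$. It gives the hypotheses of Lemma 1 with

$$\lambda=2,\quad\gamma=1,\quad L=\Lambda^\kappa,\quad X_1=N,\quad g_n=g,\quad\Phi_{n,\rho}=\Phi(\rho^{2^n},\cdot).$$

It also gives $\|a_n\|\ge1/L_n$.

For $p_0\in\mathcal E_\rho$, the points $x_n=\rho^{2^n}p_n$ form an orbit of (2). By (3), $\frac12\le\|p_n\|/\|a_n\|\le\frac32$. Hence

$$\|x_n\|^{1/2^n}\to\rho\lim_n\|a_n\|^{1/2^n}\in(0,\rho\Lambda].$$

For small $\rho$, every point of $\rho\mathcal E_\rho$ therefore gives exact order two. □

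**Proposition 1.** *For each $k\ge1$, conditions $(H_2)$ and $(H_4)$ hold for Lebesgue almost every pair $(b,c)$ of a symmetric bilinear and a symmetric trilinear map on $\mathbb R^k$ with values in $\mathbb R^k$.*

**Proof.** The case $k=1$ is immediate, so let $k\ge2$. The componentwise product satisfies $(H_2)$, so $(H_2)$ fails only on a proper algebraic set.

The pairs $(\theta,c)$ with $\theta\in\Sigma$ and $c(\theta,\theta,\theta)=0$ form a manifold of dimension one less than that of the space of maps $c$. Hence $\inf_\Sigma|g|>0$ for almost every $(b,c)$. It therefore suffices to prove the integrability in $(H_4)$ with $W$ replaced by

$$W_0=\max\{1,J^{-1}\}(1+|g|)^{1/2}.$$

Let the components of $b$ and $c$ be independent symmetrizations of tensors with independent standard normal entries. This law is equivalent to Lebesgue measure and is invariant under rotations of the arguments. We show that

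$$\Pr(W_0(e_1)>s)\le C/s.\tag{17}$$

Then $W_0(1+\log W_0)^{-2}$ has the same finite expectation at every $\theta$, and Fubini's theorem finishes the proof.

Put $\Gamma=b(e_1,\cdot)$, $c_0=c(e_1,e_1,e_1)$ and $\xi=\Gamma^{-1}c_0=12g(e_1)$. For $j\ge2$,

$$12g'(e_1)e_j=\Gamma^{-1}m_j,\qquad m_j=3c(e_1,e_1,e_j)-b(\xi,e_j),$$

while $12g'(e_1)e_1=2\Gamma^{-1}c_0$. Hadamard's inequality gives

$$|\det\Gamma|\le\frac{|\Gamma\xi|}{|\xi|}\|\Gamma\|^{k-1}.\tag{18}$$

Consequently

$$J(e_1)=\frac{|\det[c_0,m_2,\dots,m_k]|}{|\det\Gamma|\,|\xi|^k}\ge\frac{|\mathcal D|}{(\|\Gamma\|\,|\xi|)^{k-1}},\qquad\mathcal D=\det\Big[\frac{c_0}{|c_0|},m_2,\dots,m_k\Big].$$

Condition on $(\Gamma,c_0)$, and let $\xi^\perp$ be the part of $\xi$ orthogonal to $e_1$. The rows of $[m_2,\dots,m_k]$ are independent Gaussian vectors with common covariance

$$3I+\tfrac12\big(|\xi^\perp|^2I+\xi^\perp\otimes\xi^\perp\big)\ge\nu^2I,\qquad\nu^2=\tfrac12(1+|\xi^\perp|^2).$$

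After a rotation of the target space, $\pm\mathcal D$ is the determinant of $k-1$ such rows. Its modulus is the product of the distances of each row from the span of the preceding ones.

Given the preceding rows, these distances are norms of Gaussian vectors of dimensions $j=k-1,\dots,1$, with densities at most $\nu^{-j}$. For $j\ge2$ the reciprocal distance has conditional mean at most $C/\nu$. For $j=1$ the distance is less than $s$ with conditional probability at most $2s/\nu$. Thus $\Pr(|\mathcal D|<s\mid\Gamma,c_0)\le Cs\nu^{1-k}$, and

$$\Pr(W_0(e_1)>s)\le\frac Cs\,\mathbb E\Big[\Big(1+\big(\|\Gamma\|\,|\xi|/\nu\big)^{k-1}\Big)(1+|\xi|)^{1/2}\Big].\tag{19}$$

The joint density of $(\Gamma,\xi)$ is at most $C|\det\Gamma|\exp\big(-\frac12\|\Gamma\|_{\rm Frob}^2-\frac12|\Gamma\xi|^2\big)$. Multiply it by $(1+\|\Gamma\|)^{k-1}$ and apply (18). Integrate in $\Gamma$, using an orthonormal basis that begins with $\xi/|\xi|$. The result is at most

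$$C\int_{\mathbb R^k}|h|\,e^{-(1+|\xi|^2)|h|^2/4}\,dh\le C'(1+|\xi|)^{-k-1}.$$

So the expectation in (19) is at most

$$C\int_{\mathbb R^k}\Big((1+|\xi|)^{-k-1/2}+(1+|\xi^\perp|)^{1-k}(1+|\xi|)^{-3/2}\Big)d\xi .$$

The first term is integrable. Integrating the second in $\xi_1$ leaves at most $C(1+|\xi^\perp|)^{1/2-k}$, which is integrable on $\mathbb R^{k-1}$. This proves (17). □

**Remark 1.** (1) The two theorems cover disjoint cases, since $c=0$ for quadratic $F$.

(2) The order in Theorem 1 reflects the precise form of (2). The weights $2$ and $-1$ produce the cancellation in (10), and each of the two correctors contributes one factor $E_v$ to $P$. Theorem 2 uses only that a corrector projects $\dot z$ onto $N$. It therefore holds for any positive number of correctors.

(3) Some condition beyond $(H_1)$ and $(H_2)$ is necessary. Both hold for $F(\xi,\zeta)=(\xi^2,\zeta+\zeta^2)$. However, $x_1$ lies on the singular line $\xi=0$, and for almost every $x_0$ it is not a solution.

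**Example 1.** For any $d\ge2$, let

$$F(\xi,\zeta)=\Big(\tfrac12\xi^2+\tfrac12\sum_{i=1}^{d-1}\zeta_i^2,\ \big(\zeta_i+\xi\zeta_i+\tfrac12\zeta_i^2\big)_{i=1}^{d-1}\Big).$$

Then $Q(v)=\frac12\sum v_i^2$ and $P(v)_i=-\frac12v_i^3$, so $(H_3)$ holds. Take $x_0=\rho a$. For almost every $a$ and each fixed $n$, (11) and (12) show that the two components of $x_n$ have exact sizes $\rho^{\alpha_n}$ and $\rho^{\beta_n}$ as $\rho\to0$. The exponents are listed in Table 1.

**Table 1.** Error exponents given by sequence (11)

| $n$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\alpha_n$ (component in $N$) | 1 | 2 | 8 | 28 | 100 | 356 |
| $\beta_n$ (component in $Z$) | 1 | 4 | 14 | 50 | 178 | 634 |

**Example 2.** On $\mathbb R^2$ let

$$F(u)=\big(\tfrac12u_1^2+2u_1(u_1^2-u_2^2),\ \tfrac12u_2^2+4u_1u_2^2\big).$$

Here $k=2$, and $g(u)=(u_1^2-u_2^2,\,2u_1u_2)$ doubles the polar angle. Thus $J=2$ and $W=1$, so Theorem 2 applies.

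Given an open sector with vertex $0$, let $n$ be the least integer for which it contains an angle $\vartheta$ with $2^n\vartheta\in\frac\pi2\mathbb Z$. Let $I$ be a short closed arc of the unit circle around $\vartheta$. By Lemma 4, $\rho^{-2^n}T^n(\rho p)\to g^n(p)$ uniformly on $I$ as $\rho\to0$.

Also $t^{-2}\det F'(tp)\to p_1p_2$, and this limit has opposite signs at the two ends of $g^n(I)$. So for every small $\rho$ there is $x_0\in\rho I$ with $x_n\ne0$ and $F'(x_n)$ singular. Hence the set in Theorem 2 need not contain any truncated open cone.

## 3. Conclusion

The value $\Omega=1$ makes method (2) superlinear at generic singular solutions, from a set of starting points of density one. The exact order is $(3+\sqrt{17})/2$ for quadratic systems under $(H_3)$. It is two for $C^5$ Fredholm equations of index zero and any corank under $(H_2)$ and $(H_4)$.

The results are local and assume exact arithmetic. For structured families, such as Riccati equations, the nondegeneracy conditions have to be checked separately. The order for quadratic systems of corank at least two is not determined here.
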